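# Cutting far pairs in directed graphs: better bounds from density and depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that in a simple directed graph with $n$ vertices and $m$ edges, all pairs at distance at least $l$ can be separated by deleting $n^{1+o(1)}\sqrt m/l^{3/2}$ edges. In simple directed graphs with capacities at most 1 and maximum multicommodity flow $F$, we bound the max-flow min-cut ratio by $n^{o(1)}(n^2/F)^{1/4}$. This is polynomially below the general bound $n^{1/3+o(1)}$ once $F\ge n^{2/3+\epsilon}$. Finally, for some constant $\eta>0$, in acyclic graphs whose paths have at most $l^{1+\eta}$ vertices, $O(n^{1-\eta})$ vertices separate all pairs at distance at least $l$ as soon as $l\ge n^{0.277}$.

The study of approximate max-flow min-cut theorems for many commodities goes back to Leighton and Rao [11]. In undirected graphs the ratio of the minimum multicut to the maximum flow is at most logarithmic. In directed graphs it can be $\tilde\Omega(n^{1/7})$, as shown by Chuzhoy and Khanna [4]. Gupta's upper bound $O(\sqrt n)$ [5] was lowered to $\tilde O(n^{11/23})$ by Agarwal, Alon and Charikar [1], and recently to $n^{1/3+o(1)}$ by Bodwin and Samborska [2].

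Hajiaghayi and Leighton [6] tied this ratio to the *Cutting Far Pairs* problem (CFP): how much of a simple directed graph must be deleted to separate all pairs at distance at least $l$? They proved that $O(n^2/l^2)$ vertices suffice. For the edge version, raised by Chekuri and Khanna [3], they obtained $O(n^3/l^3)$, which Varadarajan and Venkataraman [12] reduced to $\tilde O(n^2/l^2)$. The results of [2] give $n^{o(1)}(n/l)^{3/2}$ vertices and, with degrees as vertex costs, $n^{o(1)}m\sqrt n/l^{3/2}$ edges.

We improve these bounds in two directions. The first concerns density. Our bound $n^{1+o(1)}\sqrt m/l^{3/2}$ is polynomially smaller than both edge bounds whenever $n^{1+\epsilon}\le m\le n^{2-\epsilon}/l$. For example, when $m=n^{4/3}$ and $l=n^{1/3}$, both are trivial, while ours is $n^{7/6+o(1)}$. The corresponding ratio $n^{o(1)}(n^2/F)^{1/4}$ improves the ratio $\tilde O((n^2/F)^{1/3})$ given for unit capacities by the argument of Kortsarts, Kortsarz and Nutov [10]. At $F=n$ the exponent drops from $1/3$ to $1/4$.

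The second direction concerns depth. The vertex bound of [2] is sublinear only for $l>n^{1/3}$. For acyclic graphs whose longest path is not much longer than $l$, we lower this exponent to $(5-\sqrt5)/10=0.2763\ldots$.

We do not improve the worst-case exponents $1/3$ and $3/2$ for unrestricted graphs. There our theorem recovers the bounds of [2], with the factor $n^{o(1)}$ reduced to $2^{O(\sqrt{\log n})}$.

## 1 Cutting far pairs with few edges

Throughout, $G$ is a directed graph without parallel edges on at most $n\ge2$ vertices. Each edge has a capacity $c_e\ge0$ and a length $w_e\in[0,1]$, and $d$ denotes distance in $G$. An *$l$-cut* is a set of edges meeting every path from $s$ to $t$ whenever $d(s,t)\ge l$. Put
$$A=\sum_e c_ew_e,\qquad A^*=\sum_v\ \max_{e\text{ entering }v}c_ew_e\le A .$$
Let $N\le n$ be the maximum over $v$ of $|\{u:d(u,v)\le l\}|$. We write $X\lesssim Y$ for $X\le 2^{O(\sqrt{\log n})}Y$, keeping the same $n$ when we pass to subgraphs.

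**Theorem 1.1.** *For all $1\le g\le l$ there is an $l$-cut of capacity*
$$\lesssim\ \frac{gA}{l}+\frac{NA^*}{gl^2}.$$

We prepare the proof with three lemmas. The first reduces the problem to cuts around sampled sources. Like the epochs of [2], it gives up a constant factor in distance at each of a few stages. Set
$$\kappa=\lceil\sqrt{\log_2 n}\,\rceil,\quad Q=32^{\kappa+2},\quad I_\rho(a,b)=\{z: d(a,z)\le\rho,\ d(z,b)\le\rho\}.$$
A *scale* is a pair $(\lambda,M)$ with $32l/Q\le\lambda\le l/32$ and $M\ge\lambda/2$. A path from $a$ to $b$ is a *$(\lambda,M)$-segment for $x$* if

- $d(x,a)\le\lambda/4$ and $d(x,b)\ge3\lambda/4$;
- each of its vertices $v$ has $d(x,v)\le3\lambda$ and $d(v,b)\le2\lambda$;
- $|I_{6\lambda}(x,b)|\le M$.

Such a path has more than $\lambda/2$ vertices, all in $I_{6\lambda}(x,b)$, so it exists only if $M\ge\lambda/2$. The *price* of a scale is the minimum of
$$c(C)+\frac1M\sum_x c(C_x)$$
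over edge sets $C$ and $(C_x)_{x\in V}$ such that every segment for $x$ meets $C\cup C_x$.

**Lemma 1.2.** *If $l\ge Q$ and every scale has price at most $P$, then there is an $l$-cut of capacity $\lesssim P$.*

*Proof.* For $0\le k\le\kappa+1$ let $\lambda_k=l/32^{k+1}\ge1$ and $M_k=N/2^{\kappa k}$. For $k\le\kappa$, put each vertex in $S_k$ independently with probability $\min\{1,3\ln n/M_{k+1}\}$. With probability at least $1/2$, the set $S_k$ meets every $I_{7\lambda_{k+1}}(a,b)$ of size greater than $M_{k+1}$. Condition on this, so that $\Pr[x\in S_k]\lesssim1/M_k$. For each $k\le\kappa$ such that $(\lambda_k,M_k)$ is a scale, delete its set $C$ and its sets $C_x$ with $x\in S_k$. The expected capacity is $\lesssim P$.

Consider a path whose ends are at distance at least $l$. If a subpath is minimal subject to having ends at distance at least $\rho\ge1$, then the distance from any of its vertices to a later one is at most $2\rho$. Let $P_0$ be such a subpath for $\rho=\lambda_0$. Given $P_k$, running from $a_k$ to $b_k$, follow it to the first vertex at distance at least $\lambda_{k+1}$ from $a_k$. Inside this prefix choose a minimal subpath $P_{k+1}$ for $\rho=\lambda_{k+1}$. Then $d(a_k,a_{k+1})\le\lambda_{k+1}$.

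Let $J_k=I_{7\lambda_k}(a_k,b_k)$. Since $|J_0|\le M_0$ and $|J_{\kappa+1}|\ge1>M_{\kappa+1}$, some $k\le\kappa$ has $|J_k|\le M_k$ and $|J_{k+1}|>M_{k+1}$. Take $x\in S_k\cap J_{k+1}$. Both $d(a_k,x)$ and $d(x,b_{k+1})$ are at most $8\lambda_{k+1}=\lambda_k/4$. Hence $d(x,b_k)\ge3\lambda_k/4$ and $I_{6\lambda_k}(x,b_k)\subseteq J_k$. The part of $P_k$ from $b_{k+1}$ to $b_k$ is therefore a $(\lambda_k,M_k)$-segment for $x$, and it has been cut. $\square$

Assume $l\ge Q$, so that $\lambda\ge32$. For fixed $x$, say that an edge $(z,y)$ *crosses* $\rho$ if $d(x,z)\le\rho<d(x,y)$. If $\rho$ is uniform in $[\lambda/4,3\lambda/4)$, every segment for $x$ has a crossing edge. An edge $e$ crosses with probability at most $2w_e/\lambda$, and only if its head is within distance $\lambda$ from $x$. So every scale has price at most
$$\frac{2NA}{\lambda M}.\tag{1}$$

Discarding crowded levels gives a weighted and local form of the bound of [12], with a larger loss.

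**Lemma 1.3.** *If $l\ge Q$, there is an $l$-cut of capacity $\lesssim NA^*/l^2$.*

*Proof.* Fix a scale and a vertex $x$. Let $C(\rho)$ consist of the crossing edges whose head is entered by at most $4M/\lambda$ crossing edges.

Suppose that $y$ lies on a segment for $x$ ending at $b$. The tail $z$ of any crossing edge into $y$ lies in $I_{6\lambda}(x,b)$ and has $d(x,z)\in(\rho-1,\rho]$. The expected number of vertices with these two properties is at most $2M/\lambda$. Thus, with probability at least $1/2$, the set $C(\rho)$ meets all segments for $x$ ending at $b$. With probability at least $3/4$, the union over $\lceil\log_2 4n\rceil$ independent values of $\rho$ serves every $b$.

For fixed $y$, the sets of edges into $y$ that cross $\rho$ are nested as $\rho$ varies. So at most $4M/\lambda$ edges into $y$ ever belong to $C(\rho)$, and their expected contribution to $c(C(\rho))$ is at most $(8M/\lambda^2)\max_{e\text{ entering }y}c_ew_e$. Each $y$ contributes for at most $N$ vertices $x$. By Markov's inequality the price is $O(NA^*\log n/\lambda^2)$, and Lemma 1.2 applies. $\square$

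The next lemma is the main step. Roughly, a vertex either has few nearby predecessors, and is handled by a cut at a shorter distance $r$, or is needed by few of the cuts $C_x$. This count plays the role of the triangle analysis in [2], and is related to the count of vertices against paths in the shortcut construction of Kogan and Parter [9]. Let $\Lambda=\lceil\log_2n\rceil+1$.

**Lemma 1.4.** *Let $l\ge Q$, let $(\lambda,M)$ be a scale, let $1\le r\le\lambda/20$, and put $\beta=48\Lambda Mr/\lambda$. There are families $\mathcal W$ and $\mathcal X$ of vertex sets with the following properties.*

*(a) Each vertex is in at most $4\Lambda$ sets of $\mathcal W$. For $y\in W\in\mathcal W$, at most $2\beta$ vertices $z\in W$ have $d(z,y)\le r$.*

*(b) The sets of $\mathcal X$ are disjoint, and each has more than $\beta$ vertices.*

*(c) If $G$ is acyclic and its paths have at most $H$ vertices, then $\mathcal X$ is empty and the paths of each $G[W]$ have at most $1+96Hr/\lambda$ vertices.*

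*(d) If $C'$ contains an $r$-cut of each $G[W]$ and an $(r|X|/\beta)$-cut of each $G[X]$, then the scale has price*
$$\lesssim\ c(C')+\frac Al+\frac{Nr}{Ml^2}\min\{A,\beta A^*\}.$$

*Proof.* We use the theorem of Klein, Plotkin, Rao and Tardos [8] on symmetric multicuts. It gives an edge set $C_0$ of capacity $O(A\log^2n/\lambda)$ such that any two vertices $u,v$ in the same strong component of $G-C_0$ have $d(u,v)+d(v,u)\le\lambda$. If $G$ is acyclic, take $C_0=\emptyset$. Let $\mathcal X$ consist of the components with more than $\beta$ vertices. Note that $\beta>1$.

Number the components in topological order. A *slab* is the union of the components whose numbers lie in a dyadic interval. The slabs containing a vertex are nested, and there are at most $\Lambda$ of them.

Next define
$$t(y)=\sum_x\max\{0,\,6-d(x,y)/\lambda\}\in[0,6N].$$
At most $N$ vertices $x$ have $d(x,z)\le6\lambda$, and each of their terms drops by at most $d(z,y)/\lambda$ from $z$ to $y$. Therefore
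$$3\,\bigl|\{x:d(x,y)\le3\lambda,\ d(x,z)>6\lambda\}\bigr|\ \le\ t(y)-t(z)+\frac{N\,d(z,y)}{\lambda}.\tag{2}$$
In particular, the right side is nonnegative.

In the situation of (c), let $p(v)$ be the number of vertices on a longest path ending at $v$, divided by $H$. Otherwise let $p=0$. Put $\tau=Nr/\lambda$ and $s=48r/\lambda$. A *cell* is a set
$$Y=\{v\in Z:\ 160i\tau\le t(v)<160(i+2)\tau,\quad js\le p(v)<(j+2)s\},$$
where $Z$ is a slab and $i,j$ are integers. Each vertex is in at most $4\Lambda$ cells. Write $B_Y(y,\rho)=\{z\in Y:d(z,y)\le\rho\}$, and let $\mathcal W$ consist of the sets
$$W_Y=\{y\in Y:|B_Y(y,r)|\le2\beta\}.$$
Properties (a)–(c) follow. It remains to prove (d).

Call $y$ *exposed to $x$* if $d(x,y)\le3\lambda$ and, for some cell $Y\ni y$, more than half of the vertices $z\in B_Y(y,4r)$ have $d(x,z)>6\lambda$. For each $z\in B_Y(y,4r)$, the set counted in (2) has at most $(320+4)\tau/3=108\tau$ elements. By double counting, $y$ is exposed to at most $4\Lambda\cdot216\tau$ vertices.

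Let $U_x=\{v:d(x,v)\le3\lambda\}$. Let $E_x$ consist of the edges $(z,y)$ inside $U_x$ such that $y$ is exposed to $x$ and some slab $Z\ni z,y$ contains at most $\beta$ in-neighbors of $y$ from $U_x$. Since the slabs containing $y$ are nested, at most $\beta$ edges of $E_x$ enter $y$. Hence
$$\sum_x\sum_{e\in E_x}c_ew_e\le864\Lambda\tau\min\{A,\beta A^*\}.\tag{3}$$

Let $G_x=G[U_x]-C_0-C'$, and let $b$ be the end of a segment for $x$. We claim that every path in $G_x$ from a vertex $a$ with $d(x,a)\le\lambda/4$ to $b$ contains edges of $E_x$ of total length at least $\lambda/48$.

We have $d(a,b)\ge\lambda/2$. Keep only the part of the path from its last vertex at distance at least $\lambda/2$ to $b$. All remaining vertices have distance at most $\lambda$ to $b$. Put $T=I_{6\lambda}(x,b)$, so $|T|\le M$. Every component met by the path lies in $T$.

Starting from the largest dyadic interval, repeatedly halve any interval that has more than one number and whose slab contains more than $\beta$ vertices of $T$. This partitions the vertices into at most $1+\Lambda M/\beta=1+\lambda/(48r)$ slabs. Each either contains at most $\beta$ vertices of $T$ or is a member of $\mathcal X$. The path visits them in order.

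Within each slab of the first kind, divide the path greedily into *stretches*. A stretch ends at the first vertex that is at distance at least $2r$ from an earlier vertex of that stretch, and the next stretch starts there. Forward distances within a stretch are at most $3r$.

The rest of the path consists of three kinds of portions:

- at most one leftover in each such slab, with ends at distance less than $2r$;
- the edges between slabs;
- the passages through sets $X\in\mathcal X$, whose ends are at distance less than $r|X|/\beta$ because the path avoids $C'$.

The distances between the ends of these portions sum to at most
$$3r\Bigl(1+\frac{\lambda}{48r}\Bigr)+\frac{rM}{\beta}\le\frac{3\lambda}{20}+\frac\lambda{16}+\frac\lambda{48}<\frac\lambda4 .$$
So the number $q$ of stretches is at least $\lambda/(12r)$, that is, $N\le12\tau q$.

Let $\Delta_i$ be the change of $t$ over the $i$th stretch. By (2), $\Delta_i+3\tau\ge0$, and the other portions lower $t$ by at most $N/4$ in total. Thus
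$$\sum_i(\Delta_i+3\tau)\le6N+N/4+3\tau q\le78\tau q .$$
At least half of the stretches therefore have $\Delta_i+3\tau\le156\tau$. By (2) again, $t$ stays in an interval of length $159\tau$ on each of them. Since $p$ is nondecreasing along the path and lies in $[0,1]$, it increases by more than $s\ge4/q$ on at most $q/4$ stretches. Hence at least $q/4$ stretches lie in a cell $Y$ whose slab contains at most $\beta$ vertices of $T$.

Take such a stretch. It ends with a subpath from some $z$ to some $v$ with $d(z,v)\ge2r$. Suppose a vertex $y$ of this subpath is not exposed to $x$. Then at least half of $B_Y(y,4r)$ lies in $T$, so $|B_Y(y,4r)|\le2\beta$. Every $y'$ from $z$ to $y$ has $B_Y(y',r)\subseteq B_Y(y,4r)$, so this whole portion lies in $W_Y$. It avoids $C'$, whence $d(z,y)<r$.

The part of the subpath after the last such $y$, or the whole subpath if there is none, thus has length at least $r$. The heads of its edges are exposed, and their in-neighbors from $U_x$ lie in $T$. So these edges belong to $E_x$. Summing over the stretches gives length at least $rq/4\ge\lambda/48$, as claimed.

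Now give the edges of $E_x$ their own lengths and all other edges of $G_x$ length zero. Let $\psi$ be the resulting distance in $G_x$ from $\{a:d(x,a)\le\lambda/4\}$. By the claim, for each $\rho\in[0,\lambda/48)$ the edges $(z,y)$ of $G_x$ with $\psi(z)\le\rho<\psi(y)$ meet every segment for $x$ that avoids $C_0\cup C'$. The cheapest of these sets, $C_x$, has capacity at most $(48/\lambda)\sum_{e\in E_x}c_ew_e$. With $C=C_0\cup C'$, inequality (3) gives (d). $\square$

*Proof of Theorem 1.1.* If $l<Q^2$, delete the edges longer than $l/Q^2$, at cost at most $Q^2A/l$, and multiply $l$ and all lengths by $Q^2/l$. None of $A/l$, $A^*/l^2$ and $N$ increases. So assume $l\ge Q^2$, which gives $Q\le\lambda/20$ at every scale.

Fix a scale and put $r_0=glM/N$. If $r_0>\lambda/20$, then (1) is $\lesssim gA/l$.

Otherwise apply Lemma 1.4 with $r=\max\{r_0,Q\}$, and obtain $C'$ from Lemma 1.3. A set $W$ costs $\lesssim\beta/r^2$ times the value of $A^*$ in $G[W]$. For a set $X$ the factor is $|X|/(r|X|/\beta)^2\le\beta/r^2$. By (a) and (b),
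$$c(C')\lesssim\frac{\beta A^*}{r^2}\lesssim\frac{MA^*}{lr_0}=\frac{NA^*}{gl^2}.$$
If $r=r_0$, the last term in (d) is at most $gA/l$. If $r=Q$, it is at most
$$\frac{Nr\beta A^*}{Ml^2}\lesssim\frac{NA^*}{l^3}\le\frac{NA^*}{gl^2}.$$
Lemma 1.2 completes the proof. $\square$

## 2 Consequences for cuts and flows

We first specialize to unit lengths and capacities. The gain comes from $A^*$ being at most $n$, however many edges there are.

**Theorem 2.1.** *In a simple directed graph with $n$ vertices and $m$ edges, all pairs at distance at least $l\ge1$ can be separated by deleting $\lesssim n\sqrt m/l^{3/2}$ edges.*

*Proof.* Here $A=m$ and $A^*,N\le n$. Put $g=n/\sqrt{ml}$, so that $gm/l=n^2/(gl^2)=n\sqrt m/l^{3/2}$. If $1\le g\le l$, use Theorem 1.1. If $g>l$, delete all $m\le gm/l$ edges. If $g<1$, a cut of size $\lesssim n^2/l^2$ suffices. Lemma 1.3 provides one when $l\ge Q$, and the whole edge set is one when $l<Q$. $\square$

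For a set of source-sink pairs $(s_i,t_i)$, the maximum total flow is, by duality,
$$F=\min\Bigl\{\sum_ec_ex_e:\ x\ge0,\ \mathrm{dist}_x(s_i,t_i)\ge1\text{ for all }i\Bigr\}.\tag{4}$$

**Theorem 2.2.** *In a simple directed graph with capacities at most 1 and $F>0$, there is a multicut of capacity $\lesssim(n^2/F)^{1/4}\,F$.*

*Proof.* Let $x$ be optimal in (4), and put $l=(n^2/F)^{1/4}$. Since $F\le n^2$, we have $l\ge1$. Delete the edges with $x_e>1/l$, at cost at most $lF$, and give the others length $lx_e$. Then $A\le lF$ and $A^*\le n$, and every source-sink pair has distance at least $l$. Theorem 1.1 with $g=l$ gives a cut of capacity $\lesssim lF+n^2/l^3=2lF$. $\square$

For unit capacities, [2] also bounds the ratio by $n^{o(1)}\sqrt F$. So in simple unit-capacity graphs the ratio can be $n^{1/3-o(1)}$ only if $F=n^{2/3\pm o(1)}$.

Theorem 1.1 also contains the two bounds of [2] mentioned at the end of the introduction. For arbitrary capacities, repeat the last proof with $l=g=n^{1/3}$ and $A^*\le A$ to get ratio $\lesssim n^{1/3}$. For vertex CFP, split each vertex into an edge of length and capacity 1, and give the original edges length 0 and capacity $n$. A cut of capacity less than $n$ then uses only the new edges, and $A=A^*=n$. Taking $g=\sqrt{n/l}$ gives $\lesssim(n/l)^{3/2}$ vertices. If this $g$ exceeds $l$, deleting all vertices meets the bound.

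## 3 Shallow acyclic graphs are easier to cut

In an acyclic graph we can delete entire layers, and one such deletion can serve many sources at once. The next lemma shows that this disposes of segments with $M$ well below $l^2$, provided that there are few layers. The random measure in its proof is a multiplicative cascade (see [7]).

**Lemma 3.1.** *For every $\epsilon>0$ there is $\eta>0$ such that, for all large $H$, some random set $S\subseteq[H]$ has the following properties. Each $h$ lies in $S$ with probability at most $H^{-\eta}$. For any sets $T_1,\dots,T_L\subseteq[H]$ with $L\ge H^{1-\eta}$ and $\sum_j|T_j|\le H^{2-\epsilon}$, the probability that there exist $h_1<\dots<h_L$ with $h_j\in T_j\setminus S$ is at most $1/2$.*

*Proof.* Let $B$ be a large integer depending on $\epsilon$, and put $\sigma=B^{-5}$, $\xi=B^{-8}$ and $\eta=\sigma^2/\ln B$. We assume $H=B^D$. The general case follows by rounding $H$ up and halving $\eta$.

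View the $B$-adic intervals of $[H]$ as a tree. Give each internal node $I$ an independent number $u_I$, uniform in $[-\sigma,\sigma]$. Define a probability measure $\mu$ by giving the first child of $I$ the fraction $(1+u_I)/B$ of $\mu(I)$, the last child $(1-u_I)/B$, and each other child $1/B$. Let
$$S=\{h:H\mu(h)<e^{-2\sigma^2D}\}.$$
Since $\mathbb E[1/(1\pm u_I)]\le1+\sigma^2$, Markov's inequality applied to $1/(H\mu(h))$ gives $\Pr[h\in S]\le e^{-\sigma^2D}=H^{-\eta}$.

Choose $h_1,h_2,\dots$ greedily, each as small as possible. This reaches $h_L$ whenever the required sequence exists. Suppose that it does. Let $\omega(I)$ count the $h_j$ in $I$, and call $\omega(I)/\mu(I)$ the *load* of $I$. The root has load at least $He^{-\sigma^2D}$, and every leaf has load at most $He^{2\sigma^2D}$.

Call a node of positive load *even* if no child has more than $1+\xi$ times its load. At an even node, the $\omega$-share and the $\mu$-share of any set of children differ by at most $\xi$. A step from a node to a child is *plain* if the node is even and the child is neither first nor last. A leaf $h_j$ is *good* if at most $10D/B$ steps on the way to it are not plain.

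We first show that there are many good leaves. Descend from the root as follows. At an even node, pick a child with probability proportional to $\omega$; each of these probabilities is at most $2/B$. At any other node, take a child of largest load. The logarithm of the load does not decrease in expectation at an even node, by Jensen's inequality, and increases by at least $\xi/2$ at any other node. So the expected number of uneven nodes passed is at most $6\sigma^2D/\xi\le D/B$, and the expected number of steps that are not plain is at most $5D/B$.

The descent therefore ends at a good leaf with probability at least $1/2$. It reaches any given good leaf with probability at most $(2/B)^{D-10D/B}$. For large $B$ and $D$, there are thus at least $H^{1-\epsilon/3}$ good leaves.

Now fix $j$ and $h$. We bound the probability that the greedy choice succeeds, $h_j=h$, and $h$ is good. Let $I_0\supset\dots\supset I_D$ be the nodes containing $h$. Let $i_k\in\{0,\dots,B-1\}$ be the position of $I_{k+1}$ in $I_k$, and write $u_k=u_{I_k}$. Let $a_k$ be the number of greedy choices to the left of $I_k$, which is defined even if the process later fails. Let $\mathcal F_k$ be generated by the $u_I$ with $I\not\subseteq I_k$. Then $a_0,\dots,a_k$ are $\mathcal F_k$-measurable, while $u_k$ is independent of $\mathcal F_k$ and is $\mathcal F_{k+1}$-measurable.

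If step $k$, from $I_k$ to $I_{k+1}$, is plain, then
$$\frac{a_{k+1}-a_k}{\omega(I_k)}=\frac{i_k+u_k}{B}+O(\xi),\qquad\frac{\omega(I_{k+1})}{\omega(I_k)}=\frac1B+O(\xi).$$
All implied constants in this proof are absolute. Suppose that the eight steps $k-1,\dots,k+6$ are plain. Since $0<j-a_{k+7}\le\omega(I_{k+7})$, summing gives
$$\frac{j-a_k}{\omega(I_k)}=\sum_{s=0}^{6}\frac{i_{k+s}}{B^{s+1}}+\frac{u_k}{B}+O(B^{-7}).$$
The left side is at most 1. Step $k-1$, where $i_{k-1}\ge1$, gives
$$\omega(I_k)=\bigl(1+O(B^{-7})\bigr)\frac{a_k-a_{k-1}}{i_{k-1}+u_{k-1}}.$$
Together these place $u_k$ in an interval of length $O(B^{-6})=O(\sigma/B)$ determined by $j$, $h$ and $\mathcal F_k$. Let $\mathcal E_k$ be the event that $u_k$ lies in this interval, taken to be empty if the expressions are undefined. Then $\mathcal E_k\in\mathcal F_{k+1}$ and $\Pr[\mathcal E_k\mid\mathcal F_k]\le C/B$ for an absolute constant $C$.

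If $h_j=h$ is good, then $\mathcal E_k$ holds for at least $D-80D/B-7$ values of $k$. Summing over the possible sets of such $k$, the probability is at most
$$2^D(C/B)^{D-80D/B-7}\le H^{-1+\epsilon/3}$$
for large $B$ and $D$. There are at most $H^{2-\epsilon}$ pairs $(j,h)$ with $h\in T_j$, so the expected number of good leaves is at most $H^{1-2\epsilon/3}$. Success produces at least $H^{1-\epsilon/3}$ of them, and so has probability at most $H^{-\epsilon/3}$. $\square$

When $M$ is large, Lemma 1.4 leaves smaller instances that we can treat by induction.

**Theorem 3.2.** *For every $\nu<(5+\sqrt5)/2$ there is $\eta>0$ with the following property. If $G$ is acyclic, its lengths are 0 or 1, $l\ge1$, $N\le l^\nu$, and its paths have at most $l^{1+\eta}$ vertices, then it has an $l$-cut of capacity $\lesssim Al^{-\eta}$. The implied constant depends on $\nu$.*

*Proof.* The statement remains true when $\nu$ or $\eta$ is decreased. For $1\le\nu<3$ it follows from Theorem 1.1 with $g=l^{(\nu-1)/2}$. We show that if it holds for some $\nu>2$, then it holds for every $\nu'<4-1/(\nu-1)$. This suffices, because the iterates of $\nu\mapsto4-1/(\nu-1)$ starting from 3 increase to $(5+\sqrt5)/2$.

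Let $\eta_0$ be the constant for $\nu$. Put $\gamma=1/(\nu-1)$ and $\epsilon=(4-\gamma-\nu')/2>0$. Let $\eta_1$ be the constant of Lemma 3.1 for $\epsilon$, and set
$$\eta=\min\{\epsilon,\ \eta_1/3,\ \gamma\eta_0/2\},\qquad H=\lceil l^{1+\eta}\rceil .$$
We may assume that $l$ is large and $l^\eta\ge Q^2$, since otherwise we can delete all edges of length 1. Fix a scale and put $r=Ml^{2-\epsilon-\nu'}$. By Lemma 1.2, it is enough to show that the price is $\lesssim Al^{-\eta}$.

Suppose first that $M\le l^{2-\epsilon}$. Let the *layer* of $v$ be the number of vertices on a longest path ending at $v$. Take $\lceil\log_24n^2\rceil$ independent sets $S$ from Lemma 3.1. Delete each edge of length 1 whose head has its layer in one of them. The expected capacity is $O(AH^{-\eta_1}\log n)$.

Fix $x,b$ with $|I_{6\lambda}(x,b)|\le M$. For each integer $j\in(\lambda/4,3\lambda/4]$, let $T_j$ be the set of layers of the vertices of $I_{6\lambda}(x,b)$ at distance $j$ from $x$. There are at least $l/Q\ge H^{1-\eta_1}$ such integers, and $\sum_j|T_j|\le H^{2-\epsilon}$. A segment for $x$ ending at $b$ first reaches each distance $j$ by an edge of length 1, and it does so in increasing layers. By Lemma 3.1, the probability that some such segment survives is at most $1/(4n^2)$. A union bound over $x,b$ and Markov's inequality give the required price.

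Suppose next that $r>\lambda/20$. Then $N/M\le l^{2-\epsilon}/r\lesssim l^{1-\epsilon}$, and (1) is $\lesssim Al^{-\epsilon}$.

In the remaining case $l^\gamma\le r\le\lambda/20$, and we apply Lemma 1.4. The last term of (d) is at most $Al^{-\epsilon}$. Since $96\Lambda l/\lambda\le Q^2\le l^\epsilon$,
$$2\beta\le l^{\epsilon-1}Mr=r^2l^{1-\gamma}=r^2l^{\gamma(\nu-2)}\le r^\nu .$$
By (c), the paths of each $G[W]$ have at most $1+96Hr/\lambda\le l^{2\eta}r\le r^{1+\eta_0}$ vertices. So the statement for $\nu$ applies to each $G[W]$ at distance $r$. By (a), it gives $c(C')\lesssim Ar^{-\eta_0}\le Al^{-\eta}$. $\square$

**Corollary 3.3.** *For every $\alpha>(5-\sqrt5)/10$ there is $\eta>0$ such that the following hold in every acyclic graph on $n$ vertices.*

*(i) If $l\ge n^\alpha$ and every path has at most $l^{1+\eta}$ vertices, then $O(n^{1-\eta})$ vertices separate all pairs at distance at least $l$.*

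*(ii) If every path has at most $H$ vertices, where $H\ge n^\alpha$, then for arbitrary edge capacities and source-sink pairs there is a multicut of capacity $O(H^{1-\eta})F$.*

*Proof.* We may assume that $n$ is large. Choose $\nu$ with $1/\alpha<\nu<(5+\sqrt5)/2$. Let $\eta_0$ be its constant in Theorem 3.2, decreased if necessary so that $1+\eta_0\le\alpha\nu$.

For (i), split the vertices as in Section 2. This doubles the number of vertices in the graph and on a longest path. For $\eta<\eta_0$, Theorem 3.2 applies and gives $\lesssim nl^{-\eta_0}\le n^{1-\alpha\eta_0}$ vertices.

For (ii), let $x$ be optimal in (4) and put $l=H^{1/(1+\eta_0)}$, so that $n\le l^\nu$. Delete the edges with $x_e>1/(2l)$, at cost at most $2lF$. Give a remaining edge length 1 if $x_e\ge1/(2H)$, and length 0 otherwise. Then $A\le2HF$. The edges of length 0 account for at most $1/2$ of the $x$-length of any path, so every source-sink pair now has distance at least $l$. Theorem 3.2 separates these pairs at cost $\lesssim Hl^{-\eta_0}F$. A sufficiently small $\eta$ gives both statements. $\square$

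Deleting the edges with $x_e\ge1/H$ always gives ratio $H$. Part (ii) improves on this by a polynomial factor already for $H\ge n^{0.277}$, whereas the bound of [2] does so only for $H\ge n^{1/3+\epsilon}$. The constant $\eta$ produced by our proof is very small.
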